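# SHARP CONVERGENCE RATES AND OPTIMAL ACCELERATION OF OVERLAPPING DDMS FOR THE DUAL ROF MODEL WITH BV IMAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Tai, Wang and Yang proved that their overlapping domain decomposition methods (DDMs) for the dual Rudin–Osher–Fatemi (ROF) model have energy error $O(n^{-1})$ after $n$ iterations, and left the optimal order open. We determine this order for the continuous isotropic model with scalar images on a rectangle and exact local solvers. For every image of bounded variation the energy error is $O(n^{-2})$, and a restarted method with subproblems of the same type achieves $O(n^{-4})$. For images with $L^1$ smoothness $s\in[0,1]$ the orders are $n^{-(3+s)/2}$ and $n^{-(3+s)}$, where $s=0$ covers all square-integrable images. If some circle in the domain lies in no single subdomain, both orders are sharp in the worst case over images and initial guesses. The second is then optimal among all subspace correction methods with feasible iterates whose squared error stays within a fixed multiple of the initial energy error.

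*Key words and phrases.* Dual ROF model, subspace correction, stable decomposition, acceleration, lower bounds.

## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a rectangle, $g\in L^2(\Omega)$ an image and $\lambda>0$. The ROF model [16] defines the restored image $u^*$ as the solution of

$$\min_{u\in BV(\Omega)}\Big\{\lambda TV(u)+\tfrac12\|u-g\|_{L^2(\Omega)}^2\Big\},\tag{1.1}$$

where $TV$ is the isotropic total variation. In the dual formulation [4], one minimizes $\frac12\|g+\lambda\operatorname{div}\mathbf p\|^2$ over fields with $|\mathbf p|\le1$ and zero normal trace. Earlier DDMs for (1.1) fall into three groups.

- *Primal methods.* Direct subspace correction for (1.1) can converge to a wrong limit; see [10].
- *Dual methods.* Hintermüller and Langer [9] gave convergent nonoverlapping methods for a discrete model. Chang, Tai, Wang and Yang [5] split the constraint with a partition of unity, building on [17]. In function space they proved the rate $O(n^{-1})$ for the energy and $O(n^{-1/2})$ for the image. The same order is known for more general fidelity terms [8, 12]. Park [12] also proved linear decay down to a positive threshold, and developed an abstract theory of sharp contraction factors [14].
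- *Accelerated dual methods.* Lee and Park [11] obtained the energy rate $O(n^{-2})$ for a discrete nonoverlapping method. Overlapping methods with momentum and restarts were studied in [13].

The orders $n^{-1}$ and $n^{-2}$ are those of gradient and accelerated gradient methods for general smooth convex problems. The experiments in [5, Section 4.2.2] showed faster convergence without acceleration: the energy decayed at a rate between $n^{-1}$ and $n^{-2}$, and the image error at a rate close to $n^{-1}$. The authors noted that they could not prove the optimal order.

We find this order, and also the best order that subspace corrections can reach. The energy rates are as follows; the $L^2$ rates for the image are their square roots.

| Image | Bound in [5] | Algorithms of [5], this paper | Accelerated algorithm |
|---|---|---|---|
| $g\in L^2$ | $n^{-1}$ | $n^{-3/2}$ | $n^{-3}$ |
| $L^1$ smoothness $s$ | $n^{-1}$ | $n^{-(3+s)/2}$ | $n^{-(3+s)}$ |
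| $g\in BV$ | $n^{-1}$ | $n^{-2}$ | $n^{-4}$ |

No nondegeneracy of $u^*$ and no smoothness or uniqueness of the dual solution is assumed. Like the analysis in [5], ours concerns the continuous model with exact local solvers.

The difficulty is the following. If $\mathbf p^*$ is a dual solution and $\{\theta_j\}$ is the partition of unity, splitting $\mathbf p^*-\mathbf p$ produces the terms $\nabla\theta_j\cdot(\mathbf p^*-\mathbf p)$. These need not be small even when $\mathbf p$ is optimal. We construct a different splitting. By duality, this amounts to gluing nearly optimal level lines from neighboring subdomains. For $BV$ data, strict convexity of the Euclidean disc makes the cost of gluing quadratic in the distance between the lines. The lower bounds come from a circulation around a spiral, which subdomain corrections can only remove slowly.

Section 2 states the algorithms. Section 3 contains the main results and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 concludes.

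## 2. The overlapping domain decomposition algorithms

### 2.1. General setup

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product, and $\|\cdot\|_1$ for the $L^1$ norm. Set

$$K=\{\mathbf p\in H_0(\operatorname{div};\Omega):|\mathbf p|\le1\},\qquad u(\mathbf p)=g+\lambda\operatorname{div}\mathbf p,\qquad D(\mathbf p)=\tfrac12\|u(\mathbf p)\|^2 .$$

This differs from [5] only by the sign of $\mathbf p$ and the factor $\frac12$. Let $\mathbf p^*$ minimize $D$ over $K$. Then $u(\mathbf p^*)=u^*$, and for $\mathbf p\in K$,

$$\zeta(\mathbf p):=D(\mathbf p)-D(\mathbf p^*)\ge\tfrac12\|u(\mathbf p)-u^*\|^2.\tag{2.1}$$

The decomposition has $M$ colors and is described by Lipschitz functions with

$$\theta_j\ge0,\qquad\sum_{j=1}^M\theta_j=1,\qquad|\nabla\theta_j|\le1/\delta .$$

The subdomains of color $j$ are the components of $\operatorname{supp}\theta_j$. Decreasing $\delta$ if necessary, we assume that it is at most $1$ and at most the shorter side of $\Omega$. The sets

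$$K_j=\{\mathbf p\in H_0(\operatorname{div};\Omega):|\mathbf p|\le\theta_j\}$$

satisfy $K=K_1+\dots+K_M$, and $\theta_j\mathbf p\in K_j$ for $\mathbf p\in K$.

Let $\mathbb T$ be the flat torus formed by four reflected copies of $\Omega$. Functions are extended evenly. Fields are extended with odd normal component and even tangential component, so a field in $K$ extends to $H(\operatorname{div};\mathbb T)$ with even divergence. Define

$$\omega(f,h)=\sup_{|y|\le h}\|f(\cdot+y)-f\|_{L^1(\mathbb T)} .$$

We have $\omega(f,th)\le(1+t)\omega(f,h)$ and $\omega(f,h)\le4h\,TV(f)$. For $s\in[0,1]$ and $G>0$, our assumption on the data is

$$\|g\|\le G,\qquad\omega(g,h)\le Gh^s\ \ (0<h\le1),\qquad\mathbf p^0\in K,\qquad\zeta(\mathbf p^0)\le G.\tag{2.2}$$

With a suitable $G$, it holds with $s=0$ for every $g\in L^2(\Omega)$, and with $s=1$ for every $g\in BV(\Omega)$. Throughout,

$$\gamma=\frac{3+s}2 .$$

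### 2.2. Formulation of DDMs

The first two algorithms are those of [5]. Local minimizers need not be unique, and any choice is allowed.

---

**Algorithm I: Parallel Subspace Correction.** Fix $\alpha\in(0,1/M]$. For $n=0,1,\dots$:

1. For all $j$, find $\hat{\mathbf q}_j\in\arg\min_{\mathbf v\in K_j}D(\mathbf p^n+\mathbf v-\theta_j\mathbf p^n)$.
2. Set $\mathbf p^{n+1}=\mathbf p^n+\alpha\sum_j(\hat{\mathbf q}_j-\theta_j\mathbf p^n)$.

---

**Algorithm II: Successive Subspace Correction.** Fix $\alpha\in(0,1]$. For $n=0,1,\dots$:

1. For $j=1,\dots,M$ in turn, find
$$\hat{\mathbf q}_j\in\arg\min_{\mathbf v\in K_j}D\Big(\mathbf p^n+\alpha\sum_{i<j}(\hat{\mathbf q}_i-\theta_i\mathbf p^n)+\mathbf v-\theta_j\mathbf p^n\Big).$$
2. Set $\mathbf p^{n+1}=\mathbf p^n+\alpha\sum_j(\hat{\mathbf q}_j-\theta_j\mathbf p^n)$.

---

The third algorithm uses the momentum of [2] and splits the iterate afresh at each restart.

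---

**Algorithm III: Accelerated Subspace Correction.** Let $t_0=0$ and $t_k=\frac12\big(1+\sqrt{1+4t_{k-1}^2}\big)$. A *cycle of length $N$* acts on the current iterate $\mathbf p$ as follows.

1. Set $\mathbf q_j^{-1}=\mathbf q_j^0=\theta_j\mathbf p$.
2. For $k=1,\dots,N$, compute for all $j$ in parallel
$$\mathbf y_j=\mathbf q_j^{k-1}+\frac{t_{k-1}-1}{t_k}(\mathbf q_j^{k-1}-\mathbf q_j^{k-2}),\qquad \mathbf q_j^k\in\arg\min_{\mathbf v\in K_j}D\Big(\sum_i\mathbf y_i+M(\mathbf v-\mathbf y_j)\Big),$$
and take $\sum_j\mathbf q_j^k$ as the next iterate.

Starting from $\mathbf p^0$, run $168M$ cycles of length $2^l$ for each $l=0,1,2,\dots$. Denote by $\mathbf p^n$ the iterate after $n$ parallel steps in total.

---

*Remark 2.1.* In all three algorithms an iteration costs one solve per subdomain. Algorithm III needs no knowledge of $s$ or $G$. The number $168M$ has not been optimized.

## 3. Convergence rate analysis

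### 3.1. Main results

Write $u^n=u(\mathbf p^n)$ and $\zeta^n=\zeta(\mathbf p^n)$.

**Theorem 3.1.** *Assume (2.2). There is a constant $C$, depending only on $\Omega,M,\delta,\lambda,G$, such that for all $n\ge1$,*

$$\tfrac12\|u^n-u^*\|^2\le\zeta^n\le C(\alpha n)^{-\gamma}\quad\text{for Algorithms I and II},\tag{3.1}$$

$$\tfrac12\|u^n-u^*\|^2\le\zeta^n\le Cn^{-2\gamma}\quad\text{for Algorithm III}.\tag{3.2}$$

Call $\mathbf p_0,\mathbf p_1,\dots\in K$ a *correction chain* if each difference $\mathbf p_k-\mathbf p_{k-1}$ is supported in one of the sets $\operatorname{supp}\theta_j$. Nothing is assumed about how the corrections are computed.

**Theorem 3.2.** *Suppose that some circle in $\Omega$ is contained in none of the sets $\operatorname{supp}\theta_j$. There are $G,c>0$, depending only on $\Omega,\{\theta_j\},\lambda$, such that the following hold for every $s\in[0,1]$ and $n\ge1$.*

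(a) *There is a pair $(g,\mathbf p^0)$ satisfying (2.2) for which Algorithms I and II, with any admissible $\alpha$ and any local minimizers, give*
$$\|u^n-u^*\|\ge cn^{-\gamma/2}.$$

(b) *For each $L\ge2$ there is a pair $(g,\mathbf p^0)$ satisfying (2.2) with this property: every correction chain with $\mathbf p_0=\mathbf p^0$ and $\|u(\mathbf p_k)-u^*\|\le L\sqrt{\zeta^0}$ for all $k$ satisfies*
$$\|u(\mathbf p_{Mn})-u^*\|\ge c(Ln)^{-\gamma}.$$

*Remark 3.1.* The geometric hypothesis holds, for example, if there are finitely many subdomains, each with diameter less than the shorter side of $\Omega$. We shall see that $n$ iterations of any of the three algorithms form a chain as in (b), with $L=3$. Hence Algorithm III has the optimal order in this class. The lower bounds are worst-case statements: both $g$ and $\mathbf p^0$ depend on $n$.

Theorem 3.1 rests on the following stability property of the splitting $K=\sum_jK_j$.

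**Theorem 3.3.** *Let $\kappa=1/(24M)$, $\mathbf p,\mathbf q\in K$ and $0<\eta\le1$. There are $\mathbf q_j\in K_j$ such that*

$$\sum_j\operatorname{div}(\mathbf q_j-\theta_j\mathbf p)=\kappa\operatorname{div}(\mathbf q-\mathbf p),\qquad\Big(\sum_j\|\operatorname{div}(\mathbf q_j-\theta_j\mathbf p)\|^2\Big)^{1/2}\le CB_\eta,$$

*where $C$ depends only on $\Omega,M,\delta$, and*

$$B_\eta=\frac{\|\operatorname{div}(\mathbf p-\mathbf q)\|}{\eta}+(1+\|\operatorname{div}\mathbf q\|)\,\eta+\sqrt{\eta\,\omega(\operatorname{div}\mathbf q,\eta)} .$$

*Remark 3.2.* The corresponding estimate in [5, Lemma 3.1] contains $\|\mathbf p-\mathbf q\|/\delta$. Here only divergences appear. If $\operatorname{div}\mathbf q\in BV$ and $\|\operatorname{div}(\mathbf p-\mathbf q)\|\le1$, a suitable $\eta$ gives the bound $O(\|\operatorname{div}(\mathbf p-\mathbf q)\|^{1/2})$.

### 3.2. Some lemmas

In this subsection we work on $\mathbb T$. The fields $\mathbf p,\mathbf q$ are smooth with $|\mathbf p|,|\mathbf q|\le1$, and $C$ depends only on $\Omega,M,\delta$. Put

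$$\mathcal E(\mathbf p,\xi)=|\xi|-\mathbf p\cdot\xi\ge0,\qquad R_j(w)=\int\theta_j\,\mathcal E(\mathbf p,\nabla w),\qquad\bar\omega(h)=\omega(\operatorname{div}\mathbf p,h)+\omega(\operatorname{div}\mathbf q,h).$$

For a unit vector $\nu$ we have $|\mathbf p-\nu|^2\le2(1-\mathbf p\cdot\nu)$. Therefore any two vectors in the unit disc satisfy

$$|\mathbf p-\mathbf q|^2|\xi|\le4\mathcal E(\mathbf p,\xi)+4\mathcal E(\mathbf q,\xi).\tag{3.3}$$

The first lemma says that two fields which are almost equal to the normal of the level lines of $w$ also agree approximately in a layer around those lines. Its proof combines difference quotients with a bounded test function, in the spirit of [3].

**Lemma 3.1.** *Let $w$ be Lipschitz, $\mathbf e$ a unit vector, $0<\eta\le\ell$ and $\mu>0$. Let $0\le\chi\le1$ with $|\nabla\chi|\le1/\ell$, and let $U$ contain the closed $\eta$-neighborhood of $\operatorname{supp}\chi$. Define*

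$$o(x)=\max_{|h|\le\eta}|w(x+h\mathbf e)-w(x)|,\qquad T(y)=\frac{\mu y}{\mu+|y|}.$$

*Then*

$$\int\chi^2T(o)|\mathbf p-\mathbf q|^2\le C\eta\Big(\int_U\big(\mathcal E(\mathbf p,\nabla w)+\mathcal E(\mathbf q,\nabla w)\big)+\mu\bar\omega(\eta)+\frac{\eta^2}{\ell^2}\int_U|\nabla w|\Big).$$

*Proof.* We have $|T|\le\mu$, $0<T'\le1$ and $T(y)^2=y^2T'(y)$. Also $T'$ is even and decreases with $|y|$. A subscript $h$ denotes translation by $h\mathbf e$. Set

$$\Delta_h=w_h-w,\qquad A(h)=\int\chi^2T'(\Delta_h)\,\mathcal E(\mathbf p,\nabla w_h),\qquad Q_{\mathbf p}=\frac1{2\eta}\int_{-\eta}^{\eta}A(h)\,dh,$$

and $V=\eta^2\ell^{-2}\int_U|\nabla w|$. We start from the identity

$$(\mathbf p_h-\mathbf p)\cdot\nabla\Delta_h=\mathcal E(\mathbf p,\nabla w_h)+\mathcal E(\mathbf p_h,\nabla w)-\mathcal E(\mathbf p_h,\nabla w_h)-\mathcal E(\mathbf p,\nabla w).$$

Multiply by $\chi^2T'(\Delta_h)$ and integrate by parts. For $|h|\le\eta$ this gives

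$$A(h)\le2\int_U\mathcal E(\mathbf p,\nabla w)+\mu\bar\omega(\eta)+\frac2\ell\int\chi|T(\Delta_h)|\,|\mathbf p_h-\mathbf p|.\tag{3.4}$$

We estimate the last term for $h>0$; the case $h<0$ is symmetric. Fix $x$, and let $I$ be the set of $t\in(0,h)$ for which $w_t(x)$ lies between $w(x)$ and $w_h(x)$. Then $\int_I|\nabla w_t|\,dt\ge|\Delta_h|$ for a.e. $x$. For $t\in I$, both $T'(w_t-w)$ and $T'(w_t-w_h)$ are at least $T'(\Delta_h)$. Thus (3.3) yields

$$|\Delta_h|T'(\Delta_h)|\mathbf p_h-\mathbf p|^2\le4\int_0^h\Big(T'(w_t-w)\mathcal E(\mathbf p,\nabla w_t)+T'(w_t-w_h)\mathcal E(\mathbf p_h,\nabla w_t)\Big)dt .$$

Multiply by $\chi^2$ and integrate. In the second term use $\chi^2\le2\chi_h^2+2\eta^2\ell^{-2}1_{\operatorname{supp}\chi}$. We obtain

$$\int\chi^2|\Delta_h|T'(\Delta_h)|\mathbf p_h-\mathbf p|^2\le4\int_0^hA(t)\,dt+8\int_{-h}^0A(t)\,dt+16\eta V\le16\eta(Q_{\mathbf p}+V).$$

Moreover $\int_{\operatorname{supp}\chi}|\Delta_h|\le\eta\int_U|\nabla w|$. By the Cauchy–Schwarz inequality, the last term of (3.4) is at most $8\sqrt{V(Q_{\mathbf p}+V)}$. Averaging (3.4) over $h$ and using Young's inequality, we get

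$$Q_{\mathbf p}\le C\Big(\int_U\mathcal E(\mathbf p,\nabla w)+\mu\bar\omega(\eta)+V\Big).$$

The same bound holds with $\mathbf q$ in place of $\mathbf p$. Finally, $T(o)\le\int_{-\eta}^\eta T'(\Delta_h)|\nabla w_h|\,dh$ almost everywhere. Together with (3.3), this gives

$$\int\chi^2T(o)|\mathbf p-\mathbf q|^2\le8\eta(Q_{\mathbf p}+Q_{\mathbf q}).\qquad\square$$

Next we glue one function per color, at a cost that is superlinear in their mismatch.

**Lemma 3.2.** *Let $w_1,\dots,w_M:\mathbb T\to[0,1]$ be Lipschitz. Put*

$$d=\max_jw_j-\min_jw_j,\qquad m=\|d\|_1,\qquad\sigma=\|d\|,\qquad\Lambda=1+\|\operatorname{div}\mathbf p\|_1 .$$

*Call $z:\mathbb T\to[0,1]$ admissible if $z=0$ where all $w_j$ equal $0$, and $z=1$ where all $w_j$ equal $1$. There is an admissible $z$ such that*

$$(z,\operatorname{div}(\mathbf p-\mathbf q))\le24M\sum_jR_j(w_j)+CY,\qquad Y=\Lambda m^2+\sigma\sqrt{m\,\bar\omega(m)} .$$

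*Proof.* If $m=0$, take $z=w_1$ and integrate by parts. Assume $m>0$.

*Step I: removing bad levels.* Let $W_t=\{\min_jw_j\le t<\max_jw_j\}$. Since $\int_0^1|W_t|\,dt=m$, the set $I=\{t\in(0,1):|W_t|\le2m\}$ has measure at least $\frac12$. Replace each $w_j$ by $\Phi\circ w_j$, where $\Phi(y)=|I\cap(0,y)|/|I|$.

This multiplies $d$ and $R_j(w_j)$ by at most $2$. Functions admissible for the new family are admissible for the old one. Almost every new level corresponds to an old level in $I$. We keep the numbers $m,\sigma$, and let $w_j,d,W_t$ refer to the new family. Then

$$\|d\|_1\le2m,\qquad\|d\|\le2\sigma,\qquad|W_t|\le2m\ \text{ for a.e. }t.$$

Let $X$ be the minimum of $(z,\operatorname{div}(\mathbf p-\mathbf q))$ over admissible $z$, and let $R=4M\sum_jR_j(w_j)$. It suffices to prove $X\le3R+CY$, so we may assume $X\ge0$. Define

$$Z_j(a)=\int_{\{\theta_j>a\}}\mathcal E(\mathbf q,\nabla w_j),\qquad Z(a)=\sum_jZ_j(a).$$

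*Step II: gluing along a grid.* Fix $\frac1{4M}\le a<b\le\frac1{2M}$ and a color $j_0$. Put $\ell=\delta(b-a)/12$. Divide $\mathbb T$ into columns and rows of widths in $[\ell,2\ell]$. A *block* is the intersection of two consecutive columns with two consecutive rows. Its diameter is less than $6\ell$.

Every block meets some set $\{\theta_j>b\}$. Give it such a color $j$, choosing $j_0$ whenever possible. A block of color $j$ lies in $F_j=\{\theta_j\ge(a+b)/2\}$. Let $\chi_j=(1-\operatorname{dist}(\cdot,F_j)/\ell)_+$. The closed $\ell$-neighborhood of its support lies in $\{\theta_j>a\}$.

Fix a level $t\in(0,1)$ outside a null set, and put $\eta=4m/\ell$. Call a vertical or horizontal line *good* if it meets $W_t$ in length at most $\eta$. In each column and each row, the good lines occupy at least half of the width. Choose one good line uniformly at random in each column and each row. These lines cut $\mathbb T$ into cells, one in each block, and each cell inherits the color of its block.

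Let $z=1_{\{w_j>t\}}$ on the cells of color $j$. This function is admissible. We compute $(z,\operatorname{div}(\mathbf p-\mathbf q))$ by the Gauss–Green formula on each cell. With $\nu=\nabla w_j/|\nabla w_j|$, the level line of $w_j$ contributes the integral of

$$(\mathbf q-\mathbf p)\cdot\nu=\mathcal E(\mathbf p,\nu)-\mathcal E(\mathbf q,\nu).$$

The cells of color $j_0$ cover $\{\theta_{j_0}>b\}$. Hence, for almost every choice of lines,

$$X+\int_{\{w_{j_0}=t,\ \theta_{j_0}>b\}}\mathcal E(\mathbf q,\nu)\le\sum_j\int_{\{w_j=t,\ \theta_j>a\}}\mathcal E(\mathbf p,\nu)+\int_{\text{lines}\,\cap W_t'}|\mathbf p-\mathbf q|.\tag{3.5}$$

Here the integrals are with respect to length. The set $W'_t\subset W_t$ consists of the points $x$ such that $x\in F_i\cap F_j$ and $w_i(x)\le t<w_j(x)$ for some $i,j$.

Take expectations in (3.5) and integrate in $t$. The coarea formula gives

$$X+Z_{j_0}(b)\le R+\mathcal F,\qquad\mathcal F=\frac2\ell\sum_{\mathbf e}\int\tau_{\mathbf e}\,|\mathbf p-\mathbf q|.\tag{3.6}$$

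The sum is over the two coordinate directions. The number $\tau_{\mathbf e}(x)$ is the measure of the levels $t$ for which $x\in W_t'$ and the line through $x$ in direction $\mathbf e$ is good. In particular $\tau_{\mathbf e}\le d$.

*Step III: the cost of gluing.* We claim that

$$\mathcal F\le\frac{R+Z(a)}{2M}+C\ell^{-4}Y.\tag{3.7}$$

If $\eta>\ell$, then $\mathcal F\le Cm/\ell\le Cm^2/\ell^3$, and the claim follows. Assume $\eta\le\ell$.

Suppose that $t$ is counted in $\tau_{\mathbf e}(x)$, with colors $i,j$ as above. The segment $\{x+h\mathbf e:|h|\le\eta\}$ has length $2\eta$, so it contains a point outside $W_t$. By continuity, $w_i$ or $w_j$ takes the value $t$ on this segment. Let $o_j$ be the oscillation of $w_j$ defined in Lemma 3.1. We conclude that

$$\tau_{\mathbf e}\le2\sum_j\chi_j\min(d,o_j).$$

Take $\mu=\sigma^2/m$. For $y\ge0$ we have $y^2=T(y)(y+y^2/\mu)$, and both factors increase with $y$. Therefore

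$$\min(d,o_j)^2\le T(o_j)(d+d^2/\mu),\qquad\int(d+d^2/\mu)\le6m .$$

We also have

$$\int_{\{\theta_j>a\}}|\nabla w_j|\le4M\Big(R_j(w_j)-\int w_j\operatorname{div}(\theta_j\mathbf p)\Big)\le R+C\Lambda,\qquad\bar\omega(\eta)\le\frac C\ell\,\bar\omega(m).$$

The Cauchy–Schwarz inequality and Lemma 3.1, with $U=\{\theta_j>a\}$, now give

$$\mathcal F\le C\ell^{-3/2}m\Big(R+Z(a)+\frac{\sigma^2\bar\omega(m)}{m\ell}+\frac{\Lambda m^2}{\ell^4}\Big)^{1/2}.$$

Young's inequality yields (3.7).

*Step IV: absorption.* Sum (3.6) over $j_0$ and use (3.7). Since $X\ge0$, the bounded function $\Psi(a)=MX+Z(a)$ satisfies

$$\Psi(b)\le\tfrac12\Psi(a)+(M+\tfrac12)R+C(b-a)^{-4}Y .$$

As in [7], we iterate this inequality along $a_i=(1+0.9^i)/(4M)$, $i\ge0$. The resulting series converges because $2\cdot0.9^4>1$. Hence

$$MX\le\Psi(a_0)\le(2M+1)R+CY,$$

and so $X\le3R+CY$. $\square$

**Lemma 3.3.** *For Lipschitz functions $v,u_1,\dots,u_M$ and $0<\eta\le1$,*

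$$\kappa\,(v,\operatorname{div}(\mathbf p-\mathbf q))\le\sum_jR_j(u_j)+CB_\eta\Big(\sum_j\|u_j-v\|^2\Big)^{1/2}.\tag{3.8}$$

*Proof.* Let $\rho=(\sum_j\|u_j-v\|^2)^{1/2}$ and $e=\|\operatorname{div}(\mathbf p-\mathbf q)\|$. If $\rho=0$, integrate by parts. Otherwise, add a common constant to all the functions so that every $u_j\ge0$. Put $\varepsilon=\sqrt{2|\mathbb T|}\,\rho/\eta$ and

$$w_j^k=\min\{1,(u_j/\varepsilon-k)_+\},\qquad k=0,1,\dots$$

Only finitely many of these families are nonzero. Apply Lemma 3.2 to each, and denote the resulting objects by $d_k,m_k,\sigma_k,z_k$.

We have $\sum_kd_k=(\max_ju_j-\min_ju_j)/\varepsilon$, and $\|\max_ju_j-\min_ju_j\|\le\sqrt2\rho$. It follows that

$$\sum_km_k\le\eta,\qquad\sum_k\sigma_k^2\le C\eta^2,\qquad\varepsilon\sum_kR_j(w_j^k)=R_j(u_j).$$

Admissibility gives $\min_ju_j-\varepsilon\le\varepsilon\sum_kz_k\le\max_ju_j+\varepsilon$. Hence $\|v-\varepsilon\sum_kz_k\|\le C\rho/\eta$. Summing the inequalities of Lemma 3.2 and using the Cauchy–Schwarz inequality in $k$, we obtain

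$$(v,\operatorname{div}(\mathbf p-\mathbf q))\le24M\sum_jR_j(u_j)+\frac{C\rho}\eta\Big(e+\Lambda\eta^2+\eta\sqrt{\eta\,\bar\omega(\eta)}\Big).$$

To finish, use $\Lambda\le C(1+\|\operatorname{div}\mathbf q\|+e)$, $\ \bar\omega(\eta)\le2\omega(\operatorname{div}\mathbf q,\eta)+Ce$, and $\sqrt{\eta e}\le e/\eta+\eta$. $\square$

### 3.3. Proof of Theorem 3.3

Extend $\mathbf p,\mathbf q$ to $\mathbb T$ and mollify them. This preserves the pointwise constraint and does not increase $B_\eta$. Apply Lemma 3.3 to the even extensions of $v,u_j\in C^\infty(\bar\Omega)$, and let the mollification radius tend to zero. By symmetry, (3.8) then holds on $\Omega$ for the original fields.

Let $\mathcal Q$ be the set of tuples $(\mathbf q_j)$ of $L^2$ fields with $|\mathbf q_j|\le\theta_j$. It is convex and weakly compact. Consider

$$\mathcal L=\kappa(v,\operatorname{div}(\mathbf p-\mathbf q))-\sum_j(\mathbf q_j-\theta_j\mathbf p,\nabla u_j)-CB_\eta\Big(\sum_j\|u_j-v\|^2\Big)^{1/2}.$$

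This function is affine and weakly continuous in $(\mathbf q_j)$, and concave in $(v,u_1,\dots,u_M)$. Inequality (3.8) says that $\min_{\mathcal Q}\mathcal L\le0$ for all smooth $v,u_j$. For such a function, with one variable ranging over a compact convex set, the minimum and the supremum commute [6]. So a single tuple $(\mathbf q_j)\in\mathcal Q$ makes $\mathcal L\le0$ for all smooth $v,u_j$.

Taking $v=0$ shows that $(u_j)\mapsto\sum_j(\mathbf q_j-\theta_j\mathbf p,\nabla u_j)$ is bounded in the $L^2$ norm, with norm at most $CB_\eta$. The $u_j$ need not vanish on $\partial\Omega$. Therefore $\mathbf q_j-\theta_j\mathbf p\in H_0(\operatorname{div};\Omega)$, so $\mathbf q_j\in K_j$, and the asserted bound holds. Taking all $u_j=v$, and then replacing $v$ by $-v$, gives the asserted identity. $\square$

### 3.4. Proof of Theorem 3.1 for Algorithms I and II

From now on constants may also depend on $\lambda$ and $G$. Comparing $u^*$ with $0$ in (1.1) gives $\lambda TV(u^*)\le G^2/2$ and $\|u^*-g\|\le G$. Since $\lambda\operatorname{div}\mathbf p^*=u^*-g$, we have

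$$\|\operatorname{div}\mathbf p^*\|\le C,\qquad\omega(\operatorname{div}\mathbf p^*,\eta)\le C\eta^s\quad(0<\eta\le1).\tag{3.9}$$

Let $\mathbf p\in K$ with $0<\zeta=\zeta(\mathbf p)\le G$. Apply Theorem 3.3 with $\mathbf q=\mathbf p^*$ and $\eta=(\zeta/G)^{1/(2\gamma)}$. By (2.1) and (3.9), $B_\eta\le C(\sqrt\zeta/\eta+\eta^{\gamma-1})$. Thus there are $\bar{\mathbf q}_j\in K_j$ such that the functions $c_j=\lambda\operatorname{div}(\bar{\mathbf q}_j-\theta_j\mathbf p)$ satisfy

$$\sum_jc_j=\kappa(u^*-u(\mathbf p)),\qquad\sum_j\|c_j\|^2\le C\zeta^{1-1/\gamma}.\tag{3.10}$$

If $\zeta=0$, this holds with $\bar{\mathbf q}_j=\theta_j\mathbf p$.

The rest follows the scheme of [5, 17]. In iteration $n$, put $b_j=\lambda\operatorname{div}(\hat{\mathbf q}_j-\theta_j\mathbf p^n)$. Let $u_j=u^n+b_j$ for Algorithm I, and $u_j=u^n+\alpha\sum_{i<j}b_i+b_j$ for Algorithm II. The local optimality condition is

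$$(u_j,\operatorname{div}(\mathbf v-\hat{\mathbf q}_j))\ge0\qquad\forall\,\mathbf v\in K_j.\tag{3.11}$$

The $j$th local problem lowers the energy by

$$\Delta_j=\tfrac12\|u_j-b_j\|^2-\tfrac12\|u_j\|^2=\tfrac12\|b_j\|^2-(u_j,b_j).$$

Taking $\mathbf v=\theta_j\mathbf p^n$ in (3.11) shows $(u_j,b_j)\le0$. Let $\Delta=\sum_j\Delta_j$. Convexity and the restriction on $\alpha$ give, for both algorithms,

$$\zeta^n-\zeta^{n+1}\ge\alpha\Delta\ge\frac\alpha2\sum_j\|b_j\|^2.\tag{3.12}$$

In particular $\zeta^n\le G$, and $\|u_j-u^n\|\le\sqrt{2M\Delta}$.

Use (3.10) with $\mathbf p=\mathbf p^n$. Taking $\mathbf v=\bar{\mathbf q}_j$ in (3.11) gives $-(u_j,c_j)\le-(u_j,b_j)\le\Delta_j$. Hence

$$\kappa\zeta^n\le\kappa(u^n,u^n-u^*)=-\sum_j(u_j,c_j)+\sum_j(u_j-u^n,c_j)\le\Delta+C\sqrt\Delta\,(\zeta^n)^{(1-1/\gamma)/2}.$$

Since $\zeta^n\le G$, it follows that $\Delta\ge c(\zeta^n)^{1+1/\gamma}$. By (3.12) and the convexity of $y\mapsto y^{-1/\gamma}$,

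$$(\zeta^{n+1})^{-1/\gamma}\ge(\zeta^n)^{-1/\gamma}+c\alpha/\gamma$$

as long as $\zeta^{n+1}>0$. Summing over $n$ proves (3.1). $\square$

### 3.5. Proof of Theorem 3.1 for Algorithm III

Restarting under a Hölder growth condition is a known technique; see [15]. Here (3.10) replaces that condition. It applies to splittings of the form $(\theta_j\mathbf p)$, which is why every cycle begins with one.

Consider a cycle starting at $\mathbf p$, with $\zeta=\zeta(\mathbf p)\le G$. Put $x^k=(\lambda\operatorname{div}\mathbf q_j^k)_j\in L^2(\Omega)^M$, and let $y^k$ be the corresponding extrapolated point. The gradient of $F(x)=\frac12\|g+\sum_jx_j\|^2$ is $M$-Lipschitz. The point $x^k$ is the projection of $y^k-F'(y^k)/M$ onto $\prod_j\lambda\operatorname{div}K_j$. Thus every $z$ in this convex set satisfies

$$F(x^k)+\tfrac M2\|x^k-z\|^2\le F(z)+\tfrac M2\|y^k-z\|^2.\tag{3.13}$$

First take $z=x^{k-1}$. The momentum coefficient has modulus at most $1$, so $F(x^k)+\frac M2\|x^k-x^{k-1}\|^2$ is nonincreasing. Therefore

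$$F(x^k)\le D(\mathbf p),\qquad M\|x^k-x^{k-1}\|^2\le2\zeta.\tag{3.14}$$

Next let $\bar x=x^0+(c_j)_j$, with $c_j$ from (3.10), and take $z=(1-1/t_k)x^{k-1}+\bar x/t_k$. As in [2], the identity $t_k^2-t_k=t_{k-1}^2$ shows that

$$t_k^2\big(F(x^k)-F(\bar x)\big)+\tfrac M2\|t_kx^k-(t_k-1)x^{k-1}-\bar x\|^2$$

is nonincreasing for $k\ge0$. Since $t_N\ge N/2$,

$$F(x^N)\le F(\bar x)+2MN^{-2}\|x^0-\bar x\|^2 .$$

By (3.10) and convexity, $F(\bar x)\le D(\mathbf p)-\kappa\zeta$. So the energy error $\zeta'$ after the cycle satisfies

$$\zeta'\le(1-\kappa)\zeta+CN^{-2}\zeta^{1-1/\gamma}\le(1-\kappa/2)\zeta+CN^{-2\gamma},$$

where the last step is Young's inequality.

Let $\zeta_l$ be the error after all cycles of length $2^l$, with $\zeta_{-1}=\zeta^0$. Because $(1-\kappa/2)^{168M}\le e^{-7/2}<2^{-5}$, we have

$$\zeta_l\le2^{-5}\zeta_{l-1}+C2^{-2\gamma l}.$$

As $2\gamma\le4$, induction gives $\zeta_l\le C2^{-2\gamma l}$. This stage ends after fewer than $168M\cdot2^{l+1}$ iterations. By (3.14), no later iterate has a larger error. This proves (3.2). $\square$

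*Remark 3.3.* Replacing $\mathbf q_j^{k-1}$ by $\mathbf q_j^k$ one color at a time turns Algorithm III into a correction chain. By (2.1) and (3.14), every image along it is within $2\sqrt{2\zeta^0}$ of $u^*$. So $L=3$ is admissible in Theorem 3.2(b).

Theorem 3.3 does not involve the fidelity term. It therefore also applies to regularized deblurring, for which [8] gives the energy rate $O(n^{-1})$.

**Corollary 3.1.** *Let $\mathcal B$ be bounded on $L^2(\Omega)$, with $\mathcal B^*L^2(\Omega)\subset BV(\Omega)$; an example is convolution with a $BV$ kernel. Let $\beta>0$, and let $u^*$ minimize*

$$\lambda TV(u)+\tfrac12\|\mathcal Bu-g\|^2+\tfrac\beta2\|u\|^2 .$$

*Put $\mathcal A=\mathcal B^*\mathcal B+\beta I$ and $y(\mathbf p)=\mathcal B^*g+\lambda\operatorname{div}\mathbf p$. Run the algorithms with $D=\frac12(\mathcal A^{-1}y,y)$ and $u=\mathcal A^{-1}y$. Then for every $g\in L^2(\Omega)$ and $\mathbf p^0\in K$, both $\zeta^n$ and $\|u^n-u^*\|^2$ are $O(n^{-2})$ for Algorithms I and II, and $O(n^{-4})$ for Algorithm III.*

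*Proof.* By duality, $\lambda\operatorname{div}\mathbf p^*=\mathcal B^*(\mathcal Bu^*-g)+\beta u^*\in BV(\Omega)$. So (3.9) holds with $s=1$. Repeat Sections 3.4 and 3.5 with $y$ in place of $u$, using the equivalent inner product $(\mathcal A^{-1}\cdot,\cdot)$. $\square$

## 4. Sharpness of the rates

We now prove Theorem 3.2. Constants in this section depend only on $\Omega,\{\theta_j\},\lambda$.

### 4.1. A spiral image

Use polar coordinates $(r,\vartheta)$ centered at the center of the given circle. The supports are closed. Hence there is an annulus $\{r_0\le r\le r_5\}\subset\Omega$, with $r_0>0$, such that each $\operatorname{supp}\theta_j$ misses an open angular sector of it. Fix $r_0<r_1<\dots<r_5$.

Let $\varepsilon>0$ be small; it will be the pitch of the spiral. Put $a=\varepsilon/(2\pi)$ and $\varrho(r)=\sqrt{r^2-a^2}$. Define, modulo $\varepsilon$,

$$\tau=\int_{r_0}^r\frac{\varrho(y)}y\,dy-a\vartheta .$$

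The fields

$$\mathbf n=\nabla\tau=\frac\varrho r\mathbf e_r-\frac ar\mathbf e_\vartheta,\qquad\mathbf t=\frac ar\mathbf e_r+\frac\varrho r\mathbf e_\vartheta$$

are orthonormal, with $\operatorname{div}\mathbf n=1/\varrho$ and $\operatorname{div}\mathbf t=0$. The set $\{\tau\in\varepsilon\mathbb Z\}$ is a spiral with tangent $\mathbf t$.

Let $A=A_0\varepsilon^{\gamma-1}$, where $A_0=3/r_0$. Define

$$P(\tau)=1-\frac{A^2}\varepsilon\operatorname{dist}(\tau,\varepsilon\mathbb Z),\qquad S=\sqrt{1-P^2},\qquad\mathbf f=P\mathbf n+S\mathbf t .$$

Then $\mathbf f$ is a continuous unit field, and

$$A\sqrt{\operatorname{dist}(\tau,\varepsilon\mathbb Z)/\varepsilon}\le S\le A.\tag{4.1}$$

**Lemma 4.1.** *For small $\varepsilon$ there are closed curves $\Gamma_0,\dots,\Gamma_N$ in $\{r_1<r<r_4\}$, with $N\le C/\varepsilon$, that have the following properties. Each is a Lipschitz graph over $\vartheta$, has length at most $C$, and has outer unit normal $\mathbf f$. Consecutive curves intersect. Finally, $\Gamma_0\subset\{r<r_2\}$ and $\Gamma_N\subset\{r>r_3\}$.*

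*Proof.* Start from a point $x$ of the spiral with radius in $[r_1,r_4]$, and solve

$$\frac{dx}{dy}=-\mathbf n(x)+\frac{P(y)}{S(y)}\,\mathbf t(x),\qquad0\le y\le\varepsilon .$$

The fields $\mathbf n,\mathbf t$ are smooth. By (4.1), $\int_0^\varepsilon P/S\,dy\le3\varepsilon/A\le r_0$. So the solution exists and has length at most $\varepsilon+r_0$.

Along this arc $\tau$ decreases at unit speed. Since $P$ and $S$ are even and periodic, the arc is orthogonal to $\mathbf f$. Its angle $\vartheta$ increases strictly, by less than $\pi$ in total, and its radius changes by $O(\varepsilon)$. It ends on the spiral, with $\tau$ decreased by $\varepsilon$.

Continue counterclockwise along the spiral, where $\mathbf f=\mathbf n$, until the total angle is $2\pi$. Then $\tau+a\vartheta$ has returned to its initial value, and hence so has $r$. This gives a closed curve $\Gamma(x)$ with normal $\mathbf f$. It is a graph over $\vartheta$ with slope $O(A)$ and radial extent $O(\varepsilon)$, and it contains the half-turn of the spiral that ends at $x$.

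Choose points $x_0,\dots,x_N$ a half-turn apart along the spiral, running from radius $(r_1+r_2)/2+O(\varepsilon)$ to radius $(r_3+r_4)/2+O(\varepsilon)$. Set $\Gamma_i=\Gamma(x_i)$. Then $x_{i-1}\in\Gamma_{i-1}\cap\Gamma_i$. $\square$

Fix smooth radial functions $\chi,\psi$ with values in $[0,1]$. Let $\chi$ be supported in $(r_0,r_5)$ and equal to $1$ on $[r_1,r_4]$. Let $\psi\not\equiv0$ be supported in $(r_2,r_3)$. Write $E_i$ for the region enclosed by $\Gamma_i$, and set

$$\mathbf p^*=\chi\mathbf f,\qquad u^*=-1_{E_0}-1_{E_N},\qquad g=u^*-\lambda\operatorname{div}\mathbf p^*,\qquad\mathbf p^0=\mathbf p^*-\psi S\mathbf t .$$

Both fields belong to $K$. Since $\operatorname{div}(S\mathbf t)=0$,

$$\operatorname{div}\mathbf p^*=\chi P'(\tau)+\chi P/\varrho+\chi'(P\varrho+Sa)/r .$$

The first term is $O(\varepsilon^s)$ pointwise and has total variation $O(\varepsilon^{s-1})$. Its modulus $\omega(\cdot,h)$ is thus at most $C\min(\varepsilon^s,h\varepsilon^{s-1})\le Ch^s$. The other terms and $u^*$ are bounded in $BV\cap L^\infty$ uniformly in $\varepsilon$. Hence $g$ satisfies (2.2) with $G$ independent of $\varepsilon$.

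A bounded field with divergence in $L^2$ has a normal trace on Lipschitz boundaries. This trace is bounded by the supremum norm of the field, and the Gauss–Green formula holds [1]. For $\mathbf p\in K$ we therefore have $(\mathbf p-\mathbf p^*)\cdot\nu\le0$ on every $\Gamma_i$. Consequently

$$\sigma_i(\mathbf p):=\int_{\Gamma_i}|(\mathbf p-\mathbf p^*)\cdot\nu|=-\int_{E_i}\operatorname{div}(\mathbf p-\mathbf p^*)\le C\|u(\mathbf p)-u^*\|.\tag{4.2}$$

Expanding the square gives

$$D(\mathbf p)-D(\mathbf p^*)=\tfrac12\|u(\mathbf p)-u^*\|^2+\lambda\sigma_0(\mathbf p)+\lambda\sigma_N(\mathbf p).\tag{4.3}$$

So $\mathbf p^*$ is indeed a minimizer. Finally, $\sigma_0(\mathbf p^0)=\sigma_N(\mathbf p^0)=0$ and $\operatorname{div}(\mathbf p^0-\mathbf p^*)=-\psi'Sa/r$. Thus

$$\zeta^0\le CA^2\varepsilon^2\le C\varepsilon^{2\gamma},\tag{4.4}$$

which completes the verification of (2.2).

### 4.2. The circulation

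Define the linear functional

$$J(\mathbf z)=\int_{E_N\setminus E_0}\frac{\mathbf z\cdot\mathbf e_\vartheta}r\,dx .$$

**Lemma 4.2.** *We have $|J(\mathbf p^0-\mathbf p^*)|\ge c_0\varepsilon^{\gamma-1}$ for a constant $c_0>0$. Every $\mathbf p\in K$ satisfies*

$$|J(\mathbf p-\mathbf p^*)|\le C\varepsilon^{-1}\|u(\mathbf p)-u^*\|.\tag{4.5}$$

*If $\mathbf p,\mathbf p'\in K$ and $\mathbf p-\mathbf p'$ is supported in some $\operatorname{supp}\theta_j$, then*

$$|J(\mathbf p-\mathbf p')|\le C\|u(\mathbf p)-u(\mathbf p')\|+C\sum_{i\in\{0,N\}}\big(\sigma_i(\mathbf p)+\sigma_i(\mathbf p')\big).\tag{4.6}$$

*Proof.* We have $J(\mathbf p^0-\mathbf p^*)=-\int\psi S\varrho\,r^{-2}dx$. By (4.1), $S\ge A/2$ on half of every circle. This proves the first claim.

Write $\Gamma_i$ as $r=\rho_i(\vartheta)$. For a bounded field $\mathbf z$ with $\operatorname{div}\mathbf z\in L^2$, define the signed flux

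$$J_{ik}(\vartheta)=\int_{\rho_i(\vartheta)}^{\rho_k(\vartheta)}\mathbf z\cdot\mathbf e_\vartheta\,dr,$$

so that $J(\mathbf z)=\int_0^{2\pi}J_{0N}\,d\vartheta$. Apply the Gauss–Green formula, with a test function depending only on $\vartheta$, on $\{r_0<r<\rho_k\}$ and on $\{r_0<r<\rho_i\}$. Subtracting the two identities shows that the essential variation of $J_{ik}$ is at most

$$\|\operatorname{div}\mathbf z\|_1+\int_{\Gamma_i}|\mathbf z\cdot\nu|+\int_{\Gamma_k}|\mathbf z\cdot\nu|.\tag{4.7}$$

For $\mathbf z=\mathbf p-\mathbf p'$, the function $J_{0N}$ vanishes on an interval of angles. It is therefore bounded by (4.7), which gives (4.6).

For $\mathbf z=\mathbf p-\mathbf p^*$, the function $J_{i-1,i}$ tends to zero at an angle where $\Gamma_{i-1}$ and $\Gamma_i$ meet. By (4.7) and (4.2), $|J_{i-1,i}|\le C\|u(\mathbf p)-u^*\|$ almost everywhere. Summing over $i\le N\le C/\varepsilon$ gives (4.5). $\square$

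### 4.3. Proof of Theorem 3.2

Let $\mathbf p_0=\mathbf p^0,\dots,\mathbf p_{Mn}$ be a correction chain, and put $\Sigma=\sum_k|J(\mathbf p_k-\mathbf p_{k-1})|$. Lemma 4.2 gives the implication

$$\Sigma\le\tfrac12c_0\varepsilon^{\gamma-1}\quad\Longrightarrow\quad\|u(\mathbf p_{Mn})-u^*\|\ge c\,\varepsilon^\gamma.\tag{4.8}$$

*Part (b).* By (4.6), (4.2) and (4.4), $\Sigma\le CLn\varepsilon^\gamma$. Choose $\varepsilon=c_1/(Ln)$ with $c_1$ small, and apply (4.8).

*Part (a).* In each iteration, add the corrections $\alpha(\hat{\mathbf q}_j-\theta_j\mathbf p^i)$ to the current iterate $\mathbf p^i$ one at a time. Every intermediate field lies in $\sum_jK_j=K$, so we obtain a correction chain. By convexity, every field in this chain has energy error at most $\zeta^0$. By (3.12) and the Cauchy–Schwarz inequality,

$$\sum_k\|u(\mathbf p_k)-u(\mathbf p_{k-1})\|\le\sqrt{2Mn\zeta^0}.$$

By (4.3), $\sigma_0(\mathbf p_k)+\sigma_N(\mathbf p_k)\le\zeta^0/\lambda$. Hence (4.6) and (4.4) yield

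$$\Sigma\le C\big(\sqrt n\,\varepsilon^\gamma+n\varepsilon^{2\gamma}\big).$$

For $\varepsilon=c_1/\sqrt n$ the right-hand side is at most $C(c_1+c_1^2)\varepsilon^{\gamma-1}$. Choose $c_1$ small and apply (4.8). $\square$

## 5. Conclusion

For $BV$ images on a rectangle, the overlapping DDMs of [5] converge to the solution of the continuous isotropic ROF model with first order in $L^2$, and Algorithm III converges with second order. Under the geometric hypothesis of Theorem 3.2, the first order is exact in the worst case. The second is optimal for correction chains with controlled error. The corresponding orders are also exact on the whole smoothness scale between $L^2$ and $BV$.

We have not optimized the dependence of the constants on $\Omega$, $\delta$ and $\lambda$, and our lower bounds do not cover the particular initial guess $\mathbf p^0=0$. The upper bounds use the coarea formula and the fact that the cuts are one-dimensional. They therefore do not extend directly to isotropic finite differences or to higher dimensions.
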